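# The Lossless Capacity of a Noisy Channel for Differentially Private Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many differentially private answers a fixed noisy channel can deliver when their distribution may not be altered at all. This is the rate problem for Shannon's channel inclusion, that is, exact simulation with shared randomness and no feedback. For every finite channel, and for mechanisms in the high-privacy regime, three additive quantities decide the matter: the maximal leakage, the Doeblin exponent, and the local privacy parameter. The three corresponding inequalities are necessary, and with an arbitrarily small fixed margin they are sufficient at every blocklength. This yields a single-letter formula for the rate and determines the shortest blocklength to within one channel use.

We then apply the theorem to the consistent release of counts. For binary-input channels and for phase-shift keying of even order, we obtain the number of counts per symbol that can be released with no loss in worst-case error. Under pure differential privacy it grows as $1/\epsilon$, even for a single symbol. For symmetric channels over a finite field, an explicit linear scheme meets the converse with no margin whenever there are at least as many answers as channel uses.

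## I. Introduction

Differential privacy (DP) [2] constrains ratios of probabilities, however small these probabilities are. An approximation of a private mechanism in total variation therefore need not inherit its guarantee. When private answers travel over a noisy link, it is natural to ask whether the mechanism can be reproduced exactly at the far end.

Rassouli and Varasteh [1] raised this question for a counting query. Continuing work on optimal count mechanisms [3], [4], they found the least worst-case error probability of a consistent $(\epsilon,\delta)$-DP release. They then observed that a predetermined channel need not increase this error in the high-privacy regime. Their analysis concerns one count and one channel use. It suggests a capacity problem: how many private answers can $n$ channel uses carry with no loss?

The underlying order between channels was introduced by Shannon [5]. If a vanishing error in total variation is allowed, the conversion rate is the ratio of the two capacities [6], and the strong converse exponent is known [7]. The exact problem is harder, since it contains the zero-error capacity. In [8], the authors show that the exact cost of simulating a channel over a *noiseless* link is its Rényi capacity of order infinity. For a noisy link, the closest work is [9]. Its authors prove that no Rényi capacity can increase, introduce a monotone channel diameter, and settle the simulation of a binary symmetric channel by an erasure channel. The Rényi condition is extended to non-signaling assistance in [10]. The large-sample problem with post-processing alone is solved for pairs of distributions in [11], and private mechanisms are compressed over noiseless links in [12], [13]. We know of no earlier formula for the exact rate that covers an arbitrary noisy link.

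We give such a formula when the simulated mechanism $W$ is sufficiently private. The rate over a channel $T$ is

$$\min\left\{\frac{L(T)}{L(W)},\ \frac{D(T)}{D(W)},\ \frac{E(T)}{E(W)}\right\},$$

with $L,D,E$ defined in Section II. This is an equality at each fixed, sufficiently small privacy parameter. Each of the three terms can be the only active one, and the Rényi conditions of [9] turn out to be insufficient.

The formula can exceed what reliable coding followed by the scheme of [8] would give, because $L(T)$ can exceed the Shannon capacity. Our decoder attaches a random candidate answer to every channel output. Candidates whose probabilities need a large adjustment are so rare that the encoder almost never faces two at once. It can thus devote the whole block to promoting or suppressing one of them. A low-rate code, superimposed on the same channel uses, handles all other candidates.

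We next specialize to counts, and give an efficient scheme for symmetric channels. Our model adds a decoder and a shared random seed to that of [1]. As in [1], the exact privacy level refers to the end-to-end channel. We also bound, with a larger constant, the privacy loss to an observer of the seed and the transmitted word.

**Notation.** Alphabets are finite and logarithms are natural. We write $[1:M]\triangleq\{1,\dots,M\}$. A channel is a stochastic matrix $T(y|a)$ with no zero column, and it is *nontrivial* if two of its rows differ. Its envelopes are

$$\overline T(y)\triangleq\max_aT(y|a),\qquad \underline T(y)\triangleq\min_aT(y|a).$$

For a nonnegative function $\pi$, the sum over a set $\mathcal S$ is $\pi(\mathcal S)$, and the total sum is $|\pi|$. Ratios and inequalities between functions are pointwise.

## II. Preliminaries

### A. Private counting queries

A channel $P$ is $(\epsilon,\delta)$-DP if $P(\mathcal U|x)\le e^\epsilon P(\mathcal U|x')+\delta$ for all output sets $\mathcal U$ and all adjacent inputs $x,x'$. A count lies in $[1:M]$, consecutive values are adjacent, and a consistent release also lies in $[1:M]$. Let

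$$d_M(i,j)\triangleq\min\{|i-j|,M-|i-j|\},\qquad \alpha^{-1}\triangleq\sum_{j=1}^Me^{-\epsilon d_M(1,j)}.$$

By [1, Theorem 1], the least worst-case error probability is $p_e^*=(1-\delta)(1-\alpha)$. It is attained by

$$P^*(j|i)=(1-\delta)\alpha e^{-\epsilon d_M(i,j)}+\delta\,\mathbb 1_{\{i=j\}},\tag{1}$$

and this matrix is invertible unless $\epsilon=\delta=0$.

### B. Three measures of leakage

Define

$$L(T)\triangleq\log|\overline T|,\qquad D(T)\triangleq-\log|\underline T|,\qquad E(T)\triangleq\max_y\log\frac{\overline T(y)}{\underline T(y)}.$$

These are the maximal leakage, the Doeblin exponent (the maximal cost leakage of [14]), and the local DP parameter. The last two may be infinite. All three are additive under tensor products and positive for nontrivial channels. They satisfy $L+D\le E$.

We call $T$ *balanced* if $E(T)<\infty$ and $\overline T=e^{E(T)}\underline T$. In that case $E(T)=L(T)+D(T)$.

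## III. Problem statement

Let $T$ be a channel from $\mathcal A$ to $\mathcal Y$. The sender and the recipient share a random seed that is independent of the data $x$. The sender maps $x$ and the seed, possibly at random, to a word of $\mathcal A^n$, and sends it through $T^{\otimes n}$. The recipient maps the received word and the seed to an answer $z$. If some such scheme gives $z$ the law $W(\cdot|x)$ for every $x$, we write $T^{\otimes n}\sqsupseteq W$. This relation is transitive and is preserved by tensor products.

Let $R_y$ be the law of the answer that the decoder assigns to a word $y$, averaged over the seed. Writing $\overline T,\underline T$ also for the envelopes of $T^{\otimes n}$, put

$$\overline R\triangleq\sum_{y}\overline T(y)R_y,\qquad \underline R\triangleq\sum_y\underline T(y)R_y.\tag{2}$$

Whatever the encoder does, $\underline R\le W(\cdot|x)\le\overline R$. Moreover,

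$$|\overline R|=e^{nL(T)},\qquad |\underline R|=e^{-nD(T)},\qquad \underline R\ge e^{-nE(T)}\overline R.$$

Hence

$$T^{\otimes n}\sqsupseteq W\ \Longrightarrow\ F(W)\le nF(T),\quad F\in\{L,D,E\}.\tag{3}$$

This elementary bound allows the encoder to favor or suppress every channel output at once, although it can send only one word. Our goal is to show that it is nevertheless attained.

## IV. Optimal solutions

We begin with five lemmas, whose proofs are in the appendices. The first adjusts the probabilities of rare answers while changing the others very little.

**Lemma 1.** *Let the seed be $(V,(Z_y)_{y\in\mathcal Y^n})$, where the $Z_y$ are conditionally independent given $V$ and have marginal laws $R_y$. On receiving $y$, the decoder outputs $Z_y$. Let $\nu^0$ be the answer law under a base encoder that uses no part of the seed except $V$. Suppose that $\underline R\le w\le\overline R$, that $\psi\ge0$, and that $\mathbb E[\psi(Z_y)|V]\le\zeta$ for all $y$.*

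*Choose $t(z)\in[0,1]$ with $t\overline R+(1-t)\underline R=w$, and put $\Psi\triangleq\sum_y\psi(Z_y)$. Consider the following encoder.*

- *With probability $1/(1+\Psi)$, it runs the base encoder.*
- *With probability $\psi(Z_y)/(1+\Psi)$, it aims at $y$. It then sends a word maximizing $T^{\otimes n}(y|\cdot)$ with probability $t(Z_y)$, and a minimizing word otherwise.*

*The resulting answer law $\nu$ satisfies*

$$|\nu(z)-w(z)|\le\frac{|\nu^0(z)-w(z)|}{1+\psi(z)}+\zeta|\mathcal Y|^n\sum_yR_y(z).$$

The second lemma removes a small residual error. Choosing among public samples in this way is related to one-bit private protocols [15] and to reduced-form auctions [16].

**Lemma 2.** *Let two rows of $T$ have total variation distance $d>0$. Let $Q$ be a law, and let the functions $r_x$ satisfy $\mathbb E_Qr_x=0$ and $\|r_x\|_\infty\le d/2$. Then one use of $T$ simulates the channel $Q(z)(1+r_x(z))$. For every seed, the encoder uses two fixed symbols, each with probability within $\|r_x\|_\infty/d$ of $1/2$.*

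For a positive product law $Q=\bigotimes_iQ_i$ and $\kappa\in(0,1]$, let $K$ be the kernel that independently keeps each coordinate with probability $\kappa$ and otherwise redraws it from $Q_i$. Write $(Kg)(v)\triangleq\sum_zK(z|v)g(z)$. Since $K$ is reversible with respect to $Q$, it maps a law $gQ$ to $(Kg)Q$.

**Lemma 3.** *Let $\phi(z)=\prod_i\phi_i(z_i)$, where $\mathbb E_{Q_i}\phi_i=1$ and $|\log\phi_i|\le\epsilon_i\le\kappa/4$. Put*

$$\phi_i^\sharp\triangleq1+\frac{\phi_i-1}{\kappa},\qquad\phi^\sharp\triangleq\prod_i\phi_i^\sharp,\qquad\sigma^2\triangleq\frac{16}{\kappa^2}\sum_i\epsilon_i^2 .$$

*Then $K\phi^\sharp=\phi$, $\mathbb E_Q\phi^\sharp=1$, and $|\log\phi_i^\sharp|\le4\epsilon_i/\kappa$. For $|p|\ge1$,*

$$K(\phi^p)\le e^{2|p|\kappa\sum_i\epsilon_i+p^2\sigma^2},\qquad K\big((\phi^\sharp)^p\big)\le\phi^pe^{p^2\sigma^2},\qquad\mathbb E_Q(\phi^\sharp)^p\le e^{p^2\sigma^2}.$$

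The next selection rule is a symmetric form of rejection sampling [17]. Its stability is the privacy property of permute-and-flip [18].

**Lemma 4.** *Let $V_1,\dots,V_N\sim Q$ and $\xi_1,\dots,\xi_N\sim\mathrm{Unif}(0,1)$ be independent, and let $0<h\le H$ have mean $\bar h$ under $Q$. Let $J$ minimize $\xi_j/h(V_j)$, and let $\mu$ be the law of $V_J$. Then*

$$\|\mu/Q-h/\bar h\|_\infty\le(H/\bar h+N)\,e^{-(N-1)\bar h/H}.$$

*If $h$ changes pointwise by a factor in $[e^{-a},e^a]$, then each $\Pr\{J=j\,|\,V_1,\dots,V_N\}$ changes by a factor in $[e^{-2a},e^{2a}]$.*

**Lemma 5.** *Let $T$ be nontrivial and $\beta>1$. There is $\lambda\in(0,1]$ such that, for all large $n$, with $b=\lambda n$ and $N=\lceil e^{4b}\rceil$, there exist words $a_1,\dots,a_N$, a map $m:\mathcal Y^n\to[1:N]$, and a set $\mathcal G\subseteq\mathcal Y^n$ satisfying*

$$\frac1N\sum_jT^{\otimes n}\big(\{y:m(y)\ne j\}\cup\mathcal G\,\big|\,a_j\big)\le e^{-7b}.\tag{4}$$

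*If $T$ is balanced, $\mathcal G$ is empty. Otherwise,*

$$\overline T(\mathcal G)\ge\beta^{-1}e^{nL(T)},\qquad(e^{2b}-1)\,\underline T(\mathcal G)\le(\beta-1)e^{-nD(T)}.\tag{5}$$

We can now state the main result.

**Theorem 1.** *Fix a nontrivial channel $T$ and $\eta,\Lambda>0$. There exist $\epsilon_0>0$ and $\Gamma<\infty$, depending only on $(T,\eta,\Lambda)$, with the following property. Let $n,k\ge1$, and let $W=W_1\otimes\dots\otimes W_k$ be a product of channels on arbitrary finite alphabets with*

$$\hat\epsilon\triangleq\max_iE(W_i)\le\epsilon_0,\qquad E(W)\le\Lambda n.$$

1. *If $T^{\otimes n}\sqsupseteq W$, then $\sum_iF(W_i)\le nF(T)$ for each $F\in\{L,D,E\}$.*
2. *If $\sum_iF(W_i)\le nF(T)-\eta$ for each $F\in\{L,D,E\}$, then $T^{\otimes n}\sqsupseteq W$.*
3. *In statement 2, the scheme can be chosen so that, for every seed, the transmitted word is $(\Gamma(\hat\epsilon+e^{-n}),0)$-DP with respect to a change in one input coordinate.*

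If $T$ has no zero entry, we may take $\Lambda=E(T)$. The hypothesis $E(W)\le\Lambda n$ is then one of the necessary conditions.

*Proof.* Statement 1 is (3). We prove statement 2 in several steps and then verify statement 3.

**Parameters.** We may assume $\Lambda\ge4$. Put

$$\beta\triangleq e^{\eta/4},\qquad\theta\triangleq(1-\beta^{-1})e^{-\Lambda n}.$$

Given $\lambda\in(0,1]$ and $s\ge1$, set

$$b\triangleq\lambda n,\qquad\omega\triangleq e^{-sb},\qquad\kappa\triangleq\frac{\lambda}{4\Lambda},\qquad\epsilon_0\triangleq\frac{\kappa^2}{16\Lambda(s+1)^2}.$$

With $\epsilon_i=E(W_i)$, the exponents in Lemma 3 obey

$$2s\kappa\sum_i\epsilon_i\le sb/2,\qquad p^2\sigma^2\le n\quad\text{for }|p|\le s+1.\tag{6}$$

The letter $C$ denotes constants that depend on $(T,\eta,\Lambda)$ but not on $\lambda$ or $s$. A quantity is *negligible* if its absolute value is at most $e^{Cn}\sqrt\omega$, uniformly in all arguments. We write $u\approx v$ if $u-v$ is negligible. Once $\lambda$ is fixed, a large $s$ makes the finitely many negligible quantities below smaller than any prescribed $e^{-C'n}$, for all $n\ge1$.

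We use one pair $(\lambda,s)$ for long blocks and another for short blocks, and take the smaller $\epsilon_0$.

- For $n>n_0$, take $\lambda,N,(a_j),m,\mathcal G$ from Lemma 5. We choose $s$ first and $n_0$ afterwards.
- For $n\le n_0$, take $N=1$. Let $\mathcal G=\emptyset$ if $T$ is balanced and $\mathcal G=\mathcal Y^n$ otherwise. With $d$ as in Lemma 2, choose $\lambda$ so small that, for all $n\le n_0$,
$$e^{2b}-1\le\min\Big\{\beta-1,\ \frac{\theta d}{8(1+\beta)}\Big\},\tag{7}$$
and then choose $s$.

In both cases, (5) holds when $T$ is unbalanced.

**Reference laws.** If $T$ is unbalanced, define the product laws

$$Q\triangleq e^{D(W)}\underline W,\qquad Q'\triangleq e^{-L(W)}\overline W.$$

If $T$ is balanced, put $\Delta_i\triangleq E(W_i)-L(W_i)-D(W_i)\ge0$. The numbers $nL(T)-L(W)-\eta/2$ and $nD(T)-D(W)-\eta/2$ are nonnegative, and their sum is at least $\sum_i\Delta_i$. Hence, for some $\tau\in[0,1]$, the numbers

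$$u_i\triangleq L(W_i)+\tau\Delta_i,\qquad \ell_i\triangleq D(W_i)+(1-\tau)\Delta_i$$

satisfy $\sum_iu_i\le nL(T)-\eta/2$ and $\sum_i\ell_i\le nD(T)-\eta/2$. Since $u_i+\ell_i=E(W_i)$, we have $e^{-u_i}\overline W_i\le e^{\ell_i}\underline W_i$. The left side has mass at most one, and the right side has mass at least one. Choose a law $Q_i$ between them, and set $Q=Q'\triangleq\bigotimes_iQ_i$. Then

$$e^{nL(T)}Q\ge\beta^2\overline W,\qquad e^{-nD(T)}Q\le\beta^{-2}\underline W.\tag{8}$$

In either case, the densities $f_x\triangleq W(\cdot|x)/Q$ and $f'\triangleq Q'/Q$ satisfy the hypotheses of Lemma 3. In particular, they take values in $[e^{-\Lambda n},e^{\Lambda n}]$. Define

$$\mathcal S\triangleq\{|\log f'|\le2b\},\qquad\mathcal B_x\triangleq\mathcal S\cap\{|\log f_x|\le2b\},$$

$$\psi_x\triangleq\omega\sum_{\phi\in\{f_x,f'\}}(\phi^s+\phi^{-s}),$$

where the sum always has two terms. By these definitions, Lemma 3 and (6),

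$$K\psi_x\le4e^n\sqrt\omega,\qquad\psi_x\ge1/\omega\ \text{ outside }\mathcal B_x.\tag{9}$$

Thus $K(\mathcal S^c|v)$ is negligible for every $v$. Averaging over $v\sim Q$ shows that $\mathbb E_Q\psi_x$ and $Q(\mathcal S^c)$ are negligible, and hence so is $Q'(\mathcal S^c)$.

**The decoder.** Let $y^*$ be the constant word formed from a symbol that attains $E(T)$. Define

$$\pi^*\triangleq\frac{\beta^2\,\overline W\,\mathbb 1_{\mathcal S^c}}{\overline T(y^*)},\qquad\pi_y\triangleq\beta^{-1}\mathbb 1_{\{y\in\mathcal G\}}\,Q'(\cdot|\mathcal S)+\mathbb 1_{\{y=y^*\}}\,\pi^*.$$

Since $\pi^*\le e^{Cn}Q\,\mathbb 1_{\mathcal S^c}$, its mass is negligible. Take $s$ so large that $Q(\mathcal S),Q'(\mathcal S)\ge\beta^{-1}$ and $|\pi^*|\le1-\beta^{-1}$. Then $|\pi_y|\le1$. For balanced $T$, the set $\mathcal S^c$ is empty and every $\pi_y$ is zero.

The seed contains $V=(V_1,\dots,V_N)$, drawn independently from $Q$. Given $V$, the candidates $Z_y$ are drawn independently as follows.

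- With probability $|\pi_y|$, draw $Z_y$ from $\pi_y/|\pi_y|$. We call such a candidate *planted*.
- Otherwise, draw it from $K(\cdot|V_{m(y)})$. If it falls outside $\mathcal S$, replace it by a fresh sample from $Q(\cdot|\mathcal S)$.

The $V_j$ play the role of cloud centers in superposition coding [19]. The marginal law of $Z_y$ is

$$R_y=\pi_y+(1-|\pi_y|)\,Q(\cdot|\mathcal S)\le e^{Cn}Q.$$

Also,

$$\mathbb E[\psi_x(Z_y)|V]\le K\psi_x(V_{m(y)})+e^{Cn}\,\mathbb E_Q\psi_x\approx0.\tag{10}$$

**Every target probability is within reach.** We claim that

$$\overline R\ge\beta^2\overline W,\qquad\underline R\le\beta^{-2}\underline W.\tag{11}$$

For balanced $T$, this is (8). Let $T$ be unbalanced. On $\mathcal S$, (5) and the condition on $L$ give

$$\overline R\ge\beta^{-1}\overline T(\mathcal G)\,Q'\ge\beta^{-2}e^{nL(T)-L(W)}\,\overline W\ge\beta^2\overline W.$$

Still on $\mathcal S$, (5) and the condition on $D$ give

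$$\underline R\le\beta Q\sum_y\underline T(y)\Big(1+\beta^{-1}\mathbb 1_{\{y\in\mathcal G\}}(e^{2b}-1)\Big)\le\beta^2e^{-nD(T)}Q\le\beta^{-2}\underline W.$$

On $\mathcal S^c$, only $\pi^*$ contributes. There $\overline R=\beta^2\overline W$, and the condition on $E$ gives

$$\underline R=\beta^2e^{-nE(T)}\overline W\le\beta^{-2}\underline W.$$

This proves (11).

**The encoder.** We reserve probability $\theta$ for a final correction, and aim at the law

$$w_x\triangleq\frac{W(\cdot|x)-\theta Q}{1-\theta}.$$

The choice of $\theta$ gives $\beta^{-1}W(\cdot|x)\le w_x\le\beta W(\cdot|x)$. By (11),

$$\beta\underline R\le w_x\le\beta^{-1}\overline R.\tag{12}$$

Apply Lemma 1 with $w_x$, $\psi_x$, and a base encoder whose answer law is $\nu_x^0$. Both $w_x$ and $\nu_x^0\le\sum_yR_y$ are at most $e^{Cn}Q$. By (9) and (10), the new answer law $\nu_x$ satisfies

$$\Big\|\frac{\nu_x-w_x}{Q}\Big\|_\infty\le\max_{z\in\mathcal B_x}\frac{|\nu_x^0(z)-w_x(z)|}{Q(z)}+e^{Cn}\sqrt\omega.\tag{13}$$

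It remains to find a base encoder that is accurate on $\mathcal B_x$.

**Short blocks.** Let the base encoder send a fixed word. On $\mathcal B_x$, the density $\nu_x^0/Q$ is, up to a negligible term, a convex combination of $1$ and $f'$. Also, $w_x/Q-1=(f_x-1)/(1-\theta)$. By (7), the maximum in (13) is at most

$$(1+\beta)(e^{2b}-1)+e^{Cn}\sqrt\omega\le\theta d/8+e^{Cn}\sqrt\omega.$$

**Long blocks.** The base encoder selects $J$ as in Lemma 4, using a function $h_x$ defined below, and sends $a_J$. Define

$$p_=\triangleq\frac1N\sum_j\ \sum_{y:\,m(y)=j}T^{\otimes n}(y|a_j)(1-|\pi_y|),$$

and define $p_{\ne}$ likewise with $m(y)\ne j$. Put

$$c_0\triangleq p_=-\frac{p_{\ne}}{N-1},\qquad c_1\triangleq\frac1{\beta N}\sum_jT^{\otimes n}(\mathcal G|a_j),\qquad c_2\triangleq\frac{Np_{\ne}}{N-1}.$$

These numbers do not depend on $x$ or $h_x$. We have $c_0+c_1+c_2\approx1$, and (4) gives $c_1,c_2\le2e^{-7b}$.

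Let $\mu$ be the law of $V_J$. By exchangeability, $J$ is uniform. Given $J=j$, the center $V_j$ has law $\mu$, and each other center has law $(NQ-\mu)/(N-1)$. Let $Y$ be the received word. Restricted to the event that $Z_Y$ is not planted, $V_{m(Y)}$ therefore has the subprobability law $c_0\mu+c_2Q$. Replacements have negligible probability, so on $\mathcal S$,

$$\nu_x^0/Q\approx c_0K(\mu/Q)+c_1f'+c_2.\tag{14}$$

We choose $h_x$ to cancel the last two terms. Let $[g]$ denote $g$ clipped to $[e^{-3b},e^{3b}]$, and set

$$h_x\triangleq[f_x^\sharp]-\theta-(1-\theta)\big(c_1[f'^\sharp]+c_2\big).$$

Since $\Lambda\ge4\lambda$, the subtracted terms total at most $5e^{-4b}$. For $n_0$ large, it follows that

$$\tfrac12[f_x^\sharp]\le h_x\le e^{3b}.\tag{15}$$

For any $g>0$, we have $|[g]-g|\le e^{-3sb}(g^{s+1}+g^{-s})$. For $\phi\in\{f_x,f'\}$, Lemma 3 and (6) thus give, on $\mathcal B_x$,

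$$\big|K[\phi^\sharp]-\phi\big|\le2e^{-3sb+2(s+1)b+n}=2e^{2b+n}\omega\approx0.$$

In the same way, $\mathbb E_Q[\phi^\sharp]\approx1$. Consequently,

$$\bar h_x\triangleq\mathbb E_Qh_x\approx(1-\theta)c_0,\qquad Kh_x\approx f_x-\theta-(1-\theta)(c_1f'+c_2)\ \text{ on }\mathcal B_x.$$

For $s$ and $n_0$ large, $\bar h_x\ge1/2$. With $H=e^{3b}$ and $N=\lceil e^{4b}\rceil$, the error in Lemma 4 is doubly exponentially small in $n$. It is below $\omega$ after enlarging $n_0$, so $\mu/Q\approx h_x/\bar h_x$. Substitution in (14) yields

$$\nu_x^0/Q\approx\frac{f_x-\theta}{1-\theta}=w_x/Q\quad\text{on }\mathcal B_x.$$

The right side of (13) is therefore negligible.

**Exactness.** Define

$$r_x\triangleq\frac{(1-\theta)(w_x-\nu_x)}{\theta Q},$$

which has mean zero under $Q$. Since $1/\theta\le e^{Cn}$, a large $s$ gives $\|r_x\|_\infty\le d/4$ for short blocks and $\|r_x\|_\infty\le de^{-n}/4$ for long blocks. Let the seed select the scheme above with probability $1-\theta$, and the scheme of Lemma 2 with probability $\theta$. The latter sends fixed symbols in the unused positions. The answer has law

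$$(1-\theta)\nu_x+\theta Q(1+r_x)=(1-\theta)w_x+\theta Q=W(\cdot|x).$$

This proves statement 2.

**Proof of statement 3.** Fix the seed and change one coordinate of $x$. The implied constants in this step depend only on $(T,\eta,\Lambda)$.

The function $\psi_x$ changes by a factor at most $e^{s\hat\epsilon}$, so the branch probabilities in Lemma 1 change by a factor at most $e^{2s\hat\epsilon}$. The function $w_x$ changes by $O(\hat\epsilon)w_x$. By (12), both $w_x-\underline R$ and $\overline R-w_x$ are at least $(1-\beta^{-1})w_x$. Hence $t$ and $1-t$ change by a factor $e^{O(\hat\epsilon)}$.

For short blocks, the base encoder ignores $x$. For long blocks, $[f_x^\sharp]$ changes by a factor at most $e^{8\hat\epsilon/\kappa}$. By (15) and Lemma 4, the probabilities of $J$ then change by a factor $e^{O(\hat\epsilon)}$. Thus, in the main scheme, so does the probability of every word.

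In the correction scheme, the two probabilities lie within $e^{-n}/4$ of $1/2$ when $n>n_0$, and in $[1/4,3/4]$ when $n\le n_0$. In both cases they change by a factor $e^{O(e^{-n})}$. $\square$

For a nontrivial mechanism $W$, let $k_n(T,W)$ be the largest $k\ge0$ such that $T^{\otimes n}\sqsupseteq W^{\otimes k}$. Define

$$\rho(T,W)\triangleq\min_{F\in\{L,D,E\}}\frac{F(T)}{F(W)}.$$

**Corollary 1.1.** *Fix a nontrivial $T$, $p_0>0$, and $\eta\in(0,1)$. There is $\epsilon_0>0$ such that every nontrivial $W$ with entries at least $p_0$ and $E(W)\le\epsilon_0$ satisfies*

$$\lfloor(n-\eta)\rho(T,W)\rfloor\le k_n(T,W)\le n\rho(T,W)\qquad\text{for all }n\ge1.$$

*In particular, the exact simulation rate is $\rho=\rho(T,W)$, and the shortest blocklength for $k$ copies is $\lceil k/\rho\rceil$ or $\lceil k/\rho\rceil+1$. If $T$ has no zero entry, the condition involving $p_0$ is unnecessary.*

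*Proof.* The upper bound is (3). For the lower bound, apply Theorem 1 with margin $\eta\min\{L(T),D(T)\}$. If $T$ has no zero entry, take $\Lambda=E(T)$. Otherwise, let $z$ attain $E(W)$. Comparing $\overline W$ with a row that is smallest at $z$ gives

$$e^{L(W)}\ge1+\overline W(z)-\underline W(z)\ge1+p_0(e^{E(W)}-1)\ge e^{p_0E(W)}.$$

So $\Lambda=L(T)/p_0$ suffices. $\square$

**Example.** Let $W$ be binary $\epsilon$-randomized response, and let $W'$ be $W$ followed by an erasure of probability $1/2$. To first order in $\epsilon$, their triples $(L,D,E)$ are $(\frac\epsilon2,\frac\epsilon2,\epsilon)$ and $(\frac\epsilon4,\frac\epsilon4,\epsilon)$.

The binary symmetric channel with crossover $1/4$ has triple $(\log\frac32,\log2,\log3)$. For small $\epsilon$, only $L$ is active when it simulates $W$, and only $E$ is active when it simulates $W'$. The five-input erasure channel with erasure probability $1/2$ has triple $(\log3,\log2,\infty)$. When it simulates $W$, only $D$ is active.

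The Rényi capacities $C_\gamma$ do not detect the last two obstructions. Standard estimates give $C_\gamma(W)\le\min\{L(W),\gamma\epsilon^2\}$, and likewise for $W'$. On the other side, $C_\gamma(T)\ge c\min\{\gamma,1\}$ for some $c>0$, and $C_\gamma(T)\to L(T)$ as $\gamma\to\infty$. The smallest ratio of Rényi capacities is therefore asymptotic to the ratio of maximal leakages.

The high-privacy assumption cannot be dropped in general. For a fixed positive nontrivial $W$ and a binary symmetric $T$ with crossover $\frac12-a$, the three ratios are of order $a$ as $a\to0$. The ratio of Shannon capacities, which also bounds the rate, is of order $a^2$.

## V. Practical considerations

Consider $k$ counts in $[1:M]$, taken over disjoint groups of individuals. Two count vectors are adjacent if they differ by one in one coordinate. Call a consistent release *lossless* if it is $(\epsilon,\delta)$-DP and, for every input and every $\mathcal I\subseteq[1:k]$, all counts in $\mathcal I$ are correct with probability at least $(1-p_e^*)^{|\mathcal I|}$.

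The mechanism $(P^*)^{\otimes k}$ is lossless. For $\delta=0$, none of these worst-case guarantees can be improved. To see this, fix the counts outside $\mathcal I$, let $P$ be the induced channel on $[1:M]^{\mathcal I}$, and let $c$ have all coordinates equal to $\lceil M/2\rceil$. Then

$$1=\sum_zP(z|c)\ge\sum_ze^{-\epsilon\|z-c\|_1}P(z|z)\ge\alpha^{-|\mathcal I|}\min_zP(z|z).$$

Let $k_n^*$ be the largest number of counts that have a lossless release over $T^{\otimes n}$, and put

$$\rho^*\triangleq\frac{L(T)}{\log\big(M(1-p_e^*)\big)}.$$

**Theorem 2.** *Fix a nontrivial $T$, $M\ge2$, and $\eta\in(0,1)$. For all sufficiently small $(\epsilon,\delta)\ne(0,0)$ and all $n\ge1$, the following statements hold.*

1. *If $D(T)>L(T)$, then*
$$\lfloor(n-\eta)\rho^*\rfloor\le k_n^*\le n\rho^*.\tag{16}$$
2. *The condition $D(T)>L(T)$ holds for every nontrivial binary-input channel. It also holds for $q$-ary phase-shift keying (PSK) with even $q$, additive white Gaussian noise, and nearest-neighbor detection, at every finite positive signal-to-noise ratio. For PSK, $L(T)=\log(qt_0)$, where $t_0$ is the probability of correct detection.*
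3. *If $M=2$ and $\delta=0$, then (16) holds for every nontrivial $T$ with $\rho^*$ replaced by $\min\{\rho^*,\,D(T)/\log\frac{1+e^\epsilon}2\}$.*

*Proof.* For the first statement, a lossless release $P$ satisfies

$$e^{L(P)}\ge\sum_zP(z|z)\ge\big(M(1-p_e^*)\big)^k,$$

so (3) gives the upper bound. For the lower bound, we simulate $(P^*)^{\otimes k}$. Since $P^*$ is circulant, $E(P^*)=L(P^*)+D(P^*)$. As $E(T)\ge L(T)+D(T)$, the third ratio in $\rho(T,P^*)$ is redundant. With $\bar d\triangleq\lfloor M^2/4\rfloor/M$, equation (1) gives

$$L(P^*)=\log\big(M(1-p_e^*)\big)=\bar d\epsilon+(M-1)\delta+O((\epsilon+\delta)^2),$$

$$D(P^*)=-\log\big(M(1-\delta)\alpha e^{-\epsilon\lfloor M/2\rfloor}\big)=(\lfloor M/2\rfloor-\bar d)\epsilon+\delta+O((\epsilon+\delta)^2).$$

Because $\lfloor M/2\rfloor\le2\bar d$, we have $D(P^*)\le(1+o(1))L(P^*)$. Thus $\rho(T,P^*)=\rho^*$ for small $(\epsilon,\delta)$, and Corollary 1.1 applies with $p_0=1/(2M)$.

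For the second statement, a channel with two rows at total variation distance $d>0$ has $L=\log(1+d)<-\log(1-d)=D$. For PSK, let $g(u)$ be the probability of a fixed decision sector when the signal lies at signed position $u$ on the axis of that sector. Then $g(0)=1/q$. The sector is convex, so $g$ is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [20]. Since $\log g$ is analytic, nonconstant and bounded above, it is affine on no interval. Hence $g(A)g(-A)<1/q^2$ at the signal amplitude $A>0$. The largest entry of each column of $T$ is $t_0=g(A)$. For even $q$, each column also contains $g(-A)$. Therefore $e^{L(T)-D(T)}\le q^2g(A)g(-A)<1$.

For the third statement, let $P$ be lossless and let $x,x'$ differ in coordinate $i$. The event $\{z_i=x_i\}$ has probability at least $e^\epsilon/(1+e^\epsilon)$ under $x$ and at most $1/(1+e^\epsilon)$ under $x'$. Privacy forces $P(z|x)=e^\epsilon P(z|x')$ throughout this event. Hence $P(z|x)=c(z)e^{-\epsilon\|x-z\|_1}$ for some function $c$. The matrix $[e^{-\epsilon\|x-z\|_1}]$ is invertible, so the row sums determine $c$, and $P=(P^*)^{\otimes k}$. Corollary 1.1 completes the proof. $\square$

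For even $M$ and $\delta=0$, the lossless capacity in statement 1 is asymptotic to $4L(T)/(M\epsilon)$. By statement 3 of Theorem 1, the seed and the transmitted word together satisfy pure DP with parameter $O(\epsilon+\delta+e^{-n})$. The seed is essential for reproducing $(P^*)^{\otimes k}$ at this rate: without it, the end-to-end matrix factors through $T^{\otimes n}$, which forces $M^k\le\operatorname{rank}(T)^n$.

The scheme of Theorem 1 uses an exponentially large seed, and we have not optimized $\epsilon_0$. For symmetric channels, both drawbacks disappear. Let $S_q(p)$ be the $q$-ary channel that is correct with probability $p\in[1/q,1]$ and otherwise errs uniformly. As in polar coding [21], we combine channels two at a time by linear maps, but here we make their qualities equal.

**Theorem 3.** *Let $q$ be a prime power, $k\ge n\ge1$, and $p,p'\in[1/q,1]$. Then*

$$S_q(p)^{\otimes n}\sqsupseteq S_q(p')^{\otimes k}\iff(qp')^k\le(qp)^n.$$

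*The encoder and the decoder need only $O(k)$ field operations.*

*Proof.* Necessity is (3) with $F=L$. For sufficiency, we first show that

$$S_q(p_1)\otimes S_q(p_2)\sqsupseteq S_q(p_1')\otimes S_q(p_2')\tag{17}$$

whenever $p_1\ge p_1'\ge p_2'\ge p_2\ge1/q$ and $p_1p_2=p_1'p_2'\triangleq\Pi$.

The left side adds a noise vector in $\mathbb F_q^2$. This vector is zero with probability $\Pi$, and its law is constant on the nonzero points of each line through the origin. In decreasing order, the masses of these $q+1$ punctured lines are

$$p_1-\Pi,\qquad p_2-\Pi,\qquad\frac{1-p_1-p_2+\Pi}{q-1}\ \ (q-1\text{ times}).$$

The first two belong to the axes. This list majorizes the corresponding list for the right side. Indeed, $p_1\ge p_1'$ and $p_1+p_2\ge p_1'+p_2'$, and the later partial sums interpolate linearly to the common total. A majorized vector is a convex combination of permutations of the majorizing vector [22].

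Each permuted list is determined by the two lines that receive the first two masses. Some invertible matrix $B$ maps the axes to those lines. Encoding by $x\mapsto B^{-1}x$ and decoding by $y\mapsto By$ realizes that list. Letting the seed choose $B$ proves (17).

Now start with $n$ copies of $S_q(p)$ and $k-n$ copies of $S_q(1/q)$. The decoder produces the latter by itself. Let $\bar p$ be the geometric mean of the $k$ parameters, so that $(q\bar p)^k=(qp)^n$. While some pair satisfies $p_1>\bar p>p_2$, use (17) to replace it by $\bar p$ and $p_1p_2/\bar p$. After at most $k-1$ steps, all parameters equal $\bar p$. Since $p'\le\bar p$, adding independent symmetric noise finishes the simulation. $\square$

For $M\in\{2,3\}$, the mechanism (1) is $S_M(1-p_e^*)$. Hence, over $T=S_M(p)$,

$$k_n^*=\lfloor n\rho^*\rfloor\tag{18}$$

for every $n$ and every $(\epsilon,\delta)\ne(0,0)$ with $1-p_e^*\le p$.

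## VI. Numerical results

Let $M=2$ and $\delta=0$, and consider binary PSK at $E_s/N_0=0$ dB. Then $p\approx0.9214$ and $L(T)\approx0.611$, while the Shannon capacity is about $0.418$ nats. The table lists the number of counts per channel use in three models. The column with a seed follows from (18), and the last column is the ratio of capacities [6].

| $\epsilon$ | Lossless, no seed | Lossless, with seed | Vanishing total variation |
|---|---|---|---|
| 1 | 1 | 1.61 | 3.8 |
| 0.5 | 1 | 2.79 | 13.8 |
| 0.1 | 1 | 12.5 | 335 |
| 0.01 | 1 | 122.6 | $3.3\times10^4$ |

At $\epsilon=0.01$, a single noisy binary symbol delivers 122 counts with exactly the optimal joint distribution, and no scheme delivers 123.

For the example of [1], with $M=8$, $\delta=0$ and 8-PSK at 10 dB, we have $t_0\approx0.913$ and $L(T)\approx1.99$. Theorem 2 gives about $0.99/\epsilon$ lossless counts per symbol as $\epsilon\to0$.

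## VII. Conclusion

In the high-privacy regime, exact simulation over a noisy channel is governed by three additive measures of leakage. They determine the rate exactly and the blocklength to within one channel use. For counting queries, this turns the observation that a fixed channel can be harmless into a capacity theorem. Theorem 3 reaches beyond the high-privacy regime for symmetric channels, but we do not determine the exact rate for arbitrary pairs of channels.

## Appendix A: Proofs of Lemmas 1 and 2

For Lemma 1, let $p_y(V)$ be the probability of receiving $y$ under the base encoder, and put

$$\tau_y(z)\triangleq t(z)\overline T(y)+(1-t(z))\underline T(y).$$

Given the seed, the probability of receiving $y$ is a convex combination of

$$\frac{p_y(V)+\psi(Z_y)\tau_y(Z_y)}{1+\psi(Z_y)}\tag{19}$$

and another number in $[0,1]$, whose weight is at most $\sum_{y'\ne y}\psi(Z_{y'})$. Multiply by $\mathbb 1_{\{Z_y=z\}}$, take expectations, and sum over $y$. Since $\sum_yR_y(z)\tau_y(z)=w(z)$, the terms (19) give

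$$\frac{\nu^0(z)+\psi(z)w(z)}{1+\psi(z)}.$$

By conditional independence, the remaining error is at most

$$\sum_y\sum_{y'\ne y}\mathbb E\big[\mathbb 1_{\{Z_y=z\}}\psi(Z_{y'})\big]\le\zeta|\mathcal Y|^n\sum_yR_y(z).$$

For Lemma 2, choose symbols $a,a'$ and a set $\mathcal U$ with $T(\mathcal U|a)-T(\mathcal U|a')=d$. Let $\bar u$ be the average of these two probabilities. The seed is a pair of independent samples $Z,Z'\sim Q$. The decoder outputs $Z$ if the received symbol is in $\mathcal U$, and $Z'$ otherwise. The encoder sends $a$ with probability

$$\frac12+\frac{r_x(Z)-r_x(Z')}{2d},$$

and $a'$ otherwise. Given the seed, $\mathcal U$ occurs with probability $\bar u+(r_x(Z)-r_x(Z'))/2$. The answer therefore equals $z$ with probability

$$Q(z)\big(\bar u+\tfrac12r_x(z)\big)+Q(z)\big(1-\bar u+\tfrac12r_x(z)\big)=Q(z)(1+r_x(z)).\qquad\square$$

## Appendix B: Proof of Lemma 3

We have $Kg=\prod_i(1-\kappa+\kappa g_i)$ for any product $g$ of mean-one factors. This gives $K\phi^\sharp=\phi$, and $\mathbb E_Q\phi^\sharp=1$ is immediate. Since $|\phi_i-1|/\kappa\le2\epsilon_i/\kappa\le1/2$, we also have $|\log\phi_i^\sharp|\le4\epsilon_i/\kappa$.

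Let $X$ be a sum of independent variables with $|X_i|\le4\epsilon_i/\kappa$. Hoeffding's lemma [23] gives

$$\log\mathbb Ee^{pX}\le p\,\mathbb EX+p^2\sigma^2/2$$

for all real $p$. With Jensen's inequality, it follows that $0\le\log\mathbb Ee^X-\mathbb EX\le\sigma^2/2$. Hence

$$\mathbb Ee^{pX}\le(\mathbb Ee^X)^pe^{p^2\sigma^2}\qquad(|p|\ge1).$$

Apply this to $\log\phi^\sharp$ under $K(\cdot|v)$ and under $Q$ to obtain the last two bounds. For the first, apply it to $\log\phi$ under $K(\cdot|v)$, and use $-\kappa\epsilon_i\le\log(1-\kappa+\kappa\phi_i)\le2\kappa\epsilon_i$. $\square$

## Appendix C: Proof of Lemma 4

Let $G(u)\triangleq\Pr\{\xi_1/h(V_1)>u\}$. Then

$$\frac{\mu(v)}{Q(v)}=Nh(v)\int_0^{1/h(v)}G(u)^{N-1}\,du.$$

For $u\le1/H$, we have $G(u)=1-u\bar h$. This part of the integral contributes $(h(v)/\bar h)\big(1-(1-\bar h/H)^N\big)$. The rest contributes between $0$ and $N(1-\bar h/H)^{N-1}$. This proves the first claim.

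For the second, write

$$\Pr\{J=j\,|\,V_1,\dots,V_N\}=\int_0^1\prod_{l\ne j}\max\Big\{0,\ 1-u\frac{h(V_l)}{h(V_j)}\Big\}\,du.$$

After the change, each ratio is at least $e^{-2a}$ times its old value. Substituting $u'=e^{-2a}u$ shows that the integral grows by a factor at most $e^{2a}$. The reverse bound follows by symmetry. $\square$

## Appendix D: Proof of Lemma 5

Let $\hat U\triangleq\overline T/|\overline T|$ on $\mathcal Y$. Mixing two distinct rows with suitable positive weights gives an input law $P_0$ with positive mutual information and output law $P_0T\ne\hat U$. By the random coding bound [24], there are $R_0,E_0>0$ such that a code of rate at most $R_0$, with symbols drawn independently from $P_0$, has expected average error at most $e^{-nE_0}$ under maximum-likelihood decoding.

If $T$ is balanced, take $\mathcal G=\emptyset$ and $\gamma=1$. Otherwise, either $\underline T=0$, or $\hat L\triangleq\underline T/|\underline T|$ differs from $\hat U$. Choose $\gamma>0$ so that $2\gamma$ is less than the sup-norm distance from $\hat U$ to $P_0T$, and to $\hat L$ when it is defined. Let $\mathcal G$ consist of the words whose empirical distribution is within $\gamma$ of $\hat U$. By the law of large numbers and Hoeffding's inequality,

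$$\hat U^{\otimes n}(\mathcal G)\to1,\qquad(P_0T)^{\otimes n}(\mathcal G)\le e^{-2\gamma^2n},\qquad\underline T(\mathcal G)\le e^{-2\gamma^2n}e^{-nD(T)}.$$

Choose $\lambda\in(0,1]$ with $5\lambda\le R_0$ and $8\lambda\le\min\{E_0,2\gamma^2\}$. For unbalanced $T$, (5) then holds for large $n$. The left side of (4) has expectation at most $2e^{-8b}$ over the random code, so some code satisfies (4) for large $n$. $\square$
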